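# UNIQUENESS FOR STABLE NETS OF ANALYTIC SIGMOIDS WITH SMOOTHING SYNAPSES

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When a neural net is used to process time signals, it is common to let each connection carry a linear filter in place of a single number [4, 9]. The same diagrams, made of linear blocks and memoryless nonlinearities, describe circuits and control loops. Once such a model reproduces the external behavior of a system, one would like to know whether its interior means anything. Could a net with other filters, other activations, or another wiring behave in exactly the same way?

For constant weights, much is known. Sussmann [12] settled the case of one hidden layer of tanh units. Albertini, Sontag, and Maillot [2] isolated the property responsible, called **IP**, which is the linear independence of the dilates and translates of the activation. Deep static nets were treated by Fefferman [8] and by Vlačić and Bölcskei [16], and recurrent nets with generic weights in [1].

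A remark in [2] on Toeplitz weight matrices connects these questions with an older literature. Smith and Rugh [11] studied cascades of linear systems and integer powers. Boyd and Chua [5, 6] showed that a system made of linear time-invariant blocks and *one* nonlinearity is determined by its behavior, up to scalings, delays, and loop transformations. Thus one theory allows many neurons but no filters, and the other allows general filters but one neuron. We ask what takes the place of **IP** when both are allowed.

Our answer concerns continuous-time nets near a stable equilibrium, in which the filters between neurons attenuate high frequencies, as all integrable impulse responses do. The activations are analytic, may be unknown, and may differ from neuron to neuron. Their nonlinear parts must lie in a common dilation-invariant linear space containing no nonzero exponential polynomial. One such space accommodates all analytic squashing functions at once, together with softplus, GELU, and SiLU.

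Under these assumptions we prove that, *once idle neurons are deleted and duplicate neurons merged, the behavior determines the whole net*. The number of neurons, the graph, the filters, and the activations are unique, up to relabeling and the transformations found by Boyd and Chua. Any depth and any pattern of feedback are allowed. The filters need not be rational, and nothing is assumed generic.

The two main hypotheses cannot be dropped. Uniqueness fails for $x^2$, $e^x$, and $\sin x$, which represent the three kinds of failure of **IP** listed in [2]. Without attenuation it fails even for a sigmoid that has **IP**.

Recent work on nonlinear network identifiability takes the graph as known. It either has access to every node, by excitation or measurement [3, 14, 15], or obtains generic local results for constant weights and known activations [13]. Here the graph is unknown and every neuron may be hidden. The main step of the proof shows that an identity valid for all inputs stays valid when the output of a suitable hidden neuron is replaced by a new, free input.

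## 2 Nets with Dynamic Synapses

Write $e_\nu(t)=e^{\mathrm i\nu t}$. Signals are taken from the complex Banach algebra $\mathcal W$ of sums $x=\sum_{\nu\in\mathbb R}x_\nu e_\nu$ with $\|x\|=\sum|x_\nu|<\infty$. The signals with rational frequencies form a closed subalgebra $\mathcal W_0$.

A *filter* $H$ is convolution with a finite real measure whose support is bounded below. Thus $He_\nu=H(\nu)e_\nu$, where the frequency response is bounded and continuous and $H(-\nu)=\overline{H(\nu)}$. The response of a nonzero filter vanishes on no interval, since it is the boundary value of a function analytic in a half-plane. We call $H$ *smoothing* if $H(\nu)\to0$ as $|\nu|\to\infty$. A *scaled shift* is a filter $(Sx)(t)=\lambda x(t-\tau)$, with $\lambda\ne0$ and $\tau$ real.

Consider first a system

$$v=Bu+G\vec\sigma(v),\qquad y=Du+C\vec\sigma(v). \tag{1}$$

Here $B,G,C,D$ are matrices of causal filters, $G$ has an integrable kernel, and $\vec\sigma$ applies an analytic function $\sigma_j$ to the $j$th coordinate. Signals are measured from an equilibrium, which absorbs any offsets and gives $\sigma_j(0)=0$. Put $\Lambda=\operatorname{diag}(\sigma_j'(0))$, and let $\tilde G$ be the Laplace transform of the kernel. The system is *stable* if $\det(I-\tilde G(s)\Lambda)\neq0$ for $\operatorname{Re}s\ge0$.

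For a stable system, the Paley–Wiener theorem ([10], Chapter 2) says that $R=(I-G\Lambda)^{-1}$ is the identity plus convolution with an integrable causal kernel. With $\varphi_j(x)=\sigma_j(x)-\sigma_j'(0)x$, the equations become

$$v=RBu+RG\vec\varphi(v),\qquad y=(D+C\Lambda RB)u+C(I+\Lambda RG)\vec\varphi(v), \tag{2}$$

and $RG$ is smoothing. This is a *loop transformation*. It shows that the linear part of an unknown activation cannot be told apart from the filters around it, so we remove that part from the start.

An *activation space* is a real vector space $\mathcal V$ of real-analytic germs at $0$, all satisfying $\varphi(0)=\varphi'(0)=0$, which is closed under $\varphi(x)\mapsto\varphi(\lambda x)$ for real $\lambda\neq0$. A *link* is an operator on small signals of the form

$$T(x)=\sum_{k=1}^l H_k\varphi_k(x),\qquad \varphi_k\in\mathcal V,$$

where the $H_k$ are filters. It is *smoothing* if the $H_k$ can be chosen smoothing. When the $\varphi_k$ are linearly independent, $T$ determines the $H_k$. Indeed, if $T=0$, expanding $T(\varepsilon e_\nu)$ in $\varepsilon$ for all $\nu$ gives $\sum_kH_k(\omega)\varphi_k=0$ for every $\omega$.

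A *net* $\Sigma$ over $\mathcal V$, with $m$ inputs and $n\geq 0$ neurons, is a system

$$v_i=B_iu+\sum_{j=1}^nT_{ij}(v_j)\quad(1\le i\le n),\qquad y=B_0u+\sum_{j=1}^nT_{0j}(v_j). \tag{3}$$

Each $B_i$ is a row of $m$ filters, each $T_{ij}$ is a link, and the links with $i\ge1$ are smoothing. This includes (2). We use one output to simplify notation; with several, the arguments apply to each output row.

Links have zero derivative at the origin. By the contraction principle, (3) therefore has a unique small solution for each small $u\in\mathcal W^m$, and it depends analytically on $u$. We call $v_i$ the *potential* of neuron $i$, and the germ of $u\mapsto y$ the *behavior*. We write $\Sigma\sim\hat\Sigma$ for equality of behaviors, and $\equiv$ for equality at all small inputs.

The choice of $\mathcal W$ is only a convenience. Each Taylor term of $v_i$ or $y$ is built from finitely many products and convolutions, and so respects bounded pointwise limits. Its values on real trigonometric polynomials thus determine it on all bounded Borel inputs.

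We will use the *Volterra kernels* of the net. Take

$$u=\sum_{l=1}^d z_l\,\xi_l\,e_{\nu_l}, \tag{4}$$

where the $\xi_l$ are coordinate vectors. The coefficient of $z_1\cdots z_d$ in $v_i$ or $y$ has the form $K(\nu_1,\dots,\nu_d)e_{\nu_1+\dots+\nu_d}$. Solving (3) degree by degree shows that $K$ is continuous. By polarization, these kernels determine the germ. In particular, a potential or output which vanishes for all small inputs in $\mathcal W_0^m$ vanishes identically.

We say that $\Sigma$ is *reduced* if the first two of the following properties hold, and *irreducible* if all three do:

1. $v_i\not\equiv0$ for each $i$.
2. $v_i\not\equiv Sv_j$ for all $i\ne j$ and all scaled shifts $S$.
3. From each neuron, a path of nonzero links leads to the output.

Since $B_iu$ is the linear term of $v_i$, a net is certainly reduced if the rows $B_1,\dots,B_n$ are nonzero and no two are related by a scaled shift. Remark 2.4 gives the exact condition.

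Two nets are *similar* if $n=\hat n$ and, after relabeling neurons, there are scaled shifts $S_1,\dots,S_n$ such that, with $S_0$ the identity,

$$\hat B_i=S_iB_i,\qquad \hat T_{ij}=S_iT_{ij}S_j^{-1}\qquad(0\le i\le n,\ 1\le j\le n).$$

Then $\hat v_i\equiv S_iv_i$, and the behaviors agree. Suppose that the nets are irreducible and each neuron has a single activation, so that $T_{ij}=G_{ij}\varphi_j$ and $\hat T_{ij}=\hat G_{ij}\hat\varphi_j$. Similarity then implies that each $\hat\varphi_j$ is a multiple of a dilate of $\varphi_j$, and that each $\hat G_{ij}$ differs from $G_{ij}$ by a gain and a time shift.

**Definition 2.1** The space $\mathcal V$ has the *dynamic independence property* (**DIP**) if, for every reduced net over $\mathcal V$, the identity $y\equiv0$ implies $B_0=0$ and $T_{01}=\dots=T_{0n}=0$. □

The passage from independence to uniqueness follows [2, 12], and the device of gluing two nets along their common neurons appears in [16].

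**Lemma 2.2** Let $\mathcal V$ have **DIP**. If $\Sigma$ and $\hat\Sigma$ are irreducible nets over $\mathcal V$ and $\Sigma\sim\hat\Sigma$, then they are similar.

*Proof.* Call a neuron of $\Sigma$ and a neuron of $\hat\Sigma$ *matched* if their potentials are related by a scaled shift. By property 2, each neuron has at most one match. After replacing $\hat\Sigma$ by a similar net, we may assume that matched neurons have equal potentials. Give them the same label, and give distinct labels to all other neurons.

Form a net on the union of the labels, using the equations of $\Sigma$ for its neurons and those of $\hat\Sigma$ for the rest. The given potentials solve these equations. Hence they are the potentials of the new net, which is therefore reduced. Count absent links as zero. For $i=0$, and for each matched $i$, we have

$$(B_i-\hat B_i)u+\sum_j(T_{ij}-\hat T_{ij})(v_j)\equiv0 .$$

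By **DIP**, $B_i=\hat B_i$ and $T_{ij}=\hat T_{ij}$ for all $j$. So any neuron with a nonzero link to the output, or to a matched neuron, is itself matched. By property 3, all neurons are matched. ∎

### 2.1 Obstructions

Let $L$ be the filter with transfer function $1/(s+1)$. In the first three examples, $\mathcal V$ is spanned by the dilates of the indicated $\varphi$, and the nets are seen to be reduced from their linear terms.

For $\varphi(x)=x^2$, the identity

$$(u+Lu)^2+(u-Lu)^2=2u^2+2(Lu)^2$$

equates two irreducible nets which are not similar. This is the polynomial ambiguity familiar from sums of ridge functions [7].

The next two examples use feedback. Write $\sigma(x)=x+\varphi(x)$, and let $z=L(u+\varphi(u-z))$, so that $\dot z=\sigma(u-z)$. If $\sigma(x)=e^x-1$, then $\frac d{dt}\sigma(z)=\sigma(u)-\sigma(z)$, and hence

$$\sigma(z)=L\sigma(u).$$

An irreducible net with the two potentials $u-z$ and $z$ thus behaves like a net with one neuron. If $\sigma(x)=\sin x$, then $2\frac d{dt}\sin z=\sin u+\sin(u-2z)$, and hence

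$$2(1-L)\sin z-L\sin(u-2z)=L\sin u .$$

Now an irreducible net with three neurons behaves like a net with one.

Finally, let $\sigma(x)=x/\sqrt{1+x^2}$, which has **IP** by Theorem 1 of [2]. For $a>0$ and $b=(1+a^2)^{-1/2}$,

$$\sigma\big(a\,\sigma(bu)\big)=ab\,\sigma(u).$$

So uniqueness would fail if neurons could be joined by pure gains. The identity survives the insertion of delays, so the analogous statement in discrete time is false as well.

### 2.2 The Property DIP

An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

**Definition 2.3** An activation space is *admissible* if it contains no nonzero exponential polynomial. □

The main example consists of all $\varphi$ with $\varphi(0)=\varphi'(0)=0$ which are analytic on $\mathbb R$ and have a straight-line asymptote at each of $\pm\infty$. If such a $\varphi$ is an exponential polynomial, its second differences are exponential polynomials tending to zero at both ends. They therefore vanish, so $\varphi$ is affine and hence zero. This space contains the nonlinear part, at any operating point, of every analytic squashing function and of softplus, GELU, and SiLU.

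**Theorem 1** *Every admissible activation space has* **DIP**.

The proof occupies Section 3. The theorem has the following consequence.

**Theorem 2** *Let $\mathcal V$ be admissible, and consider nets (3) over $\mathcal V$, with smoothing links between neurons. Every net has the same behavior as an irreducible one. Two irreducible nets have the same behavior if and only if they are similar. A net is irreducible if and only if no net with fewer neurons has its behavior.*

*Proof.* If $v_j\equiv0$, delete neuron $j$. If $v_j\equiv Sv_i$ with $i\ne j$, replace each $T_{ki}$ by $T_{ki}+T_{kj}S$ and delete neuron $j$. If some neurons have no path to the output, delete them all. Each operation preserves the behavior and lowers $n$, so we eventually reach an irreducible net. The second assertion follows from Theorem 1 and Lemma 2.2, and the third from the first two. ∎

**Remark 2.4** For admissible $\mathcal V$, properties 1 and 2 can be read from the coefficients. Suppose that we eliminate some neurons by substitutions $v_j=0$ or $v_j=Sv_i$, with $i$ retained. Call the substitutions *consistent* if the right-hand side for each eliminated $j$ becomes, term by term, zero or $S$ times the right-hand side for $i$, respectively. Consistent substitutions hold identically, by uniqueness of the small solution. Conversely, the substitutions which take a net to reduced form are consistent, by Theorem 1. So a net is reduced exactly when no neuron can be eliminated consistently. □

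## 3 Proof of Theorem 1

For each neuron, choose a basis for the span of the activations occurring in its outgoing links. Give each basis element its own copy of the equation for that neuron, and call the copy a *unit*. We obtain a system with $N$ units,

$$v=Bu+Gw,\qquad w_k=\varphi_k(v_k)\quad(1\le k\le N),\qquad y=Du+Cw, \tag{5}$$

where $G$ is smoothing. Let $\mathcal E$ be the space of complex exponential polynomials. If the net is reduced and $\mathcal V$ is admissible, then (5) has the following property.

> $(*)$ No potential vanishes identically. The units are divided into *groups*. Units in one group have the same row of $(B,G)$, and their activations are linearly independent modulo $\mathcal E$. Potentials from different groups are not related by a scaled shift.

Since the activations are real, independence over $\mathbb R$ and over $\mathbb C$ are equivalent here.

To *cut* unit $k$ is to discard its equations and regard $w_k$ as an additional input. Cutting preserves $(*)$, because the old potentials are recovered by feeding the signal $\varphi_k(v_k(u))$ to the new input.

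**Lemma 3.1** If (5) satisfies $(*)$, $N\ge1$, and $y\equiv0$, then some unit can be cut so that $y\equiv0$ still holds.

Theorem 1 follows from this lemma. After $N$ cuts, $Du+Cw$ vanishes for all small $u$ and $w$, so $D=0$ and $C=0$.

We assume the hypotheses of Lemma 3.1 for the rest of the section. High-frequency inputs will show that the activations can be perturbed by their own derivatives without disturbing the identity $y\equiv0$. We then show that such perturbations can imitate a free input at one unit.

### 3.1 Moving Offsets

Translates of an activation may be linearly dependent. The next lemma says that, outside $\mathcal E$, a dependence cannot persist while the offsets move relative to one another. It is in the spirit of the classical description of $\mathcal E$ by finite-dimensional spaces of translates.

**Lemma 3.2** Let $f_k$, $p_k$, $\alpha_k$ be finitely many holomorphic germs at $0$, with $\alpha_k(0)=0$, such that

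$$\sum_kp_k(\theta)\,f_k\big(x+\alpha_k(\theta)\big)=0$$

near $(x,\theta)=(0,0)$. Assume that, for each germ $\alpha$, the $f_k$ with $\alpha_k=\alpha$ are linearly independent modulo $\mathcal E$. Then every $p_k$ is zero.

*Proof.* Let $\mathcal O$ be the space of holomorphic germs and $\partial=d/dx$. For a nonzero polynomial $q$, the operator $q(\partial)$ maps $\mathcal O$ onto itself, and $q(\partial)f\in\mathcal E$ if and only if $f\in\mathcal E$. Hence $\mathcal O/\mathcal E$ is a vector space over the field $\mathbb C(s)$, with $s$ acting as $\partial$.

Expand $p_k(\theta)e^{\alpha_k(\theta)s}=\sum_jq_{kj}(s)\theta^j$. The $q_{kj}$ are polynomials, because $\alpha_k(0)=0$. The coefficient of $\theta^j$ in the assumed identity is $\sum_kq_{kj}(\partial)f_k=0$. Apply any $\mathbb C(s)$-linear functional on $\mathcal O/\mathcal E$, and let $\rho_k(s)$ be its value on $f_k$. Multiplying by $\theta^j$ and summing over $j$ gives

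$$\sum_kp_k(\theta)\rho_k(s)\,e^{\alpha_k(\theta)s}=0 .$$

For small $\theta\ne0$, distinct germs $\alpha$ take distinct values. Distinct exponentials are independent over $\mathbb C(s)$, so $\sum_{\alpha_k=\alpha}p_k(\theta)\rho_k=0$ for each $\alpha$. The functional was arbitrary, so $\sum_{\alpha_k=\alpha}p_k(\theta)f_k\in\mathcal E$. Thus $p_k(\theta)=0$. ∎

### 3.2 High-Frequency Inputs

The linear term of $y\equiv0$ gives $D=0$. The solution of (5) depends on $u$ only through $Bu$, and it is analytic on a convex open set $\{u:\|Bu\|<\varepsilon_0\}$. By analytic continuation, $Cw=0$ on all of this set, even where $u$ is large.

Since the potentials are nonzero, $B$ has a nonzero column $b=B\xi$, with $\xi$ a coordinate vector. The zero set of its frequency response is closed and nowhere dense. By Baire's theorem, we can choose positive numbers $\omega_1,\omega_2,\dots$ such that:

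- $\omega_{n+1}/\omega_n\to\infty$;
- $1,\omega_1,\omega_2,\dots$ are linearly independent over $\mathbb Q$;
- $b(\omega_n+\nu)\ne0$ for all $n$ and all $\nu\in\mathbb Q$.

After passing to a diagonal subsequence, the limits

$$\gamma(\nu)=\lim_{n\to\infty}\frac{b(\omega_n+\nu)}{|b(\omega_n+\nu)|}\in\mathbb C^N\setminus\{0\}$$

exist for all $\nu\in\mathbb Q$. No continuity of $\gamma$ is available or needed.

Let $\mathcal U\subset\mathcal W_0^N$ be the complex span of the vectors $\gamma(\nu)e_\nu$, and $\bar{\mathcal U}$ the span of their conjugates. Multiply vectors coordinatewise. Let $E_r$ be the span of all products of $r$ elements of $\mathcal U$ with $r$ elements of $\bar{\mathcal U}$. Then $E_rE_{r'}\subset E_{r+r'}$.

Fix an integer $J$, and modify (5) by setting

$$w_k=\varphi_k(v_k)+\sum_{r=1}^J\mu_{r,k}\,\varphi_k^{(2r)}(v_k),\qquad \mu_r\in\mathcal W_0^N. \tag{6}$$

The modified system has a unique small solution, and its output $Y(u,\mu_1,\dots,\mu_J)$ is analytic near the origin.

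**Lemma 3.3** For each $J$, the output $Y$ vanishes whenever $u\in\mathcal W_0^m$ is small and each $\mu_r$ is a small element of the closure of $E_r$.

*Proof.* The first step is an instance of the principle that a fast dither replaces a nonlinearity by an average of its translates [17].

Fix a small $u\in\mathcal W_0^m$, and small elements $a_1,\dots,a_M\in\mathcal U$ and $a_1',\dots,a_M'\in\bar{\mathcal U}$. Let $\mathcal W'$ be the algebra of absolutely convergent series $\sum x_{\nu,l}e_\nu\zeta^l$, with $\nu\in\mathbb Q$ and $l\in\mathbb Z^M$. Write $\langle x\rangle$ for the part of $x$ with $l=0$.

For each $n$, the substitution $\zeta_j=e_{\omega_{n+j}}$ identifies $\mathcal W'$ isometrically with a closed subalgebra of $\mathcal W$. A filter $H$ then acts on $\mathcal W'$ as the multiplier $H^{(n)}$ with values $H(\nu+\sum_jl_j\omega_{n+j})$. Always $\langle H^{(n)}x\rangle=H\langle x\rangle$. For $l\neq0$, these frequencies tend to infinity in absolute value. Since $G$ is smoothing, dominated convergence gives $G^{(n)}x\to G\langle x\rangle$ for each $x$.

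The image under $B^{(n)}$ of the input $\xi e_\nu\zeta_j/|b(\omega_{n+j}+\nu)|$ tends to $\gamma(\nu)e_\nu\zeta_j$, and likewise for conjugates. Taking linear combinations, we find inputs $u_n$ with

$$B^{(n)}u_n\to Bu+d,\qquad d=\sum_{j=1}^M\big(a_j\zeta_j+a_j'\zeta_j^{-1}\big).$$

For large $n$, the maps $v\mapsto B^{(n)}u_n+G^{(n)}\vec\varphi(v)$ are contractions of one ball, with a common constant. They converge pointwise, so their fixed points $v^{(n)}$ converge to the fixed point of the limit map. Also $C\langle\vec\varphi(v^{(n)})\rangle=0$, since the output for $u_n$ vanishes. The limit is therefore $v^\circ+d$, where $v^\circ\in\mathcal W_0^N$ satisfies

$$v^\circ=Bu+G\langle\vec\varphi(v^\circ+d)\rangle,\qquad C\langle\vec\varphi(v^\circ+d)\rangle=0. \tag{7}$$

By Taylor's formula, with $\partial$ acting on $\varphi_k$ only,

$$\langle\varphi_k(v^\circ_k+d_k)\rangle=\Big[\prod_{j=1}^M\Psi\big(a_{j,k}a'_{j,k}\partial^2\big)\varphi_k\Big](v^\circ_k),\qquad \Psi(X)=\sum_{r\ge0}\frac{X^r}{r!^2}. \tag{8}$$

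The second step passes from these averages to the perturbations (6). Keep $u$ fixed. For any sequence $\mu_1,\mu_2,\dots$ in $\mathcal W_0^N$, consider (5) with

$$w_k=\varphi_k(v_k)+\sum_{r\ge1}\varepsilon^r\mu_{r,k}\,\varphi_k^{(2r)}(v_k).$$

The linearization of (5) at $v(u)$ is invertible. So this system has a unique solution in formal power series in $\varepsilon$ with constant term $v(u)$. The coefficient of $\varepsilon^q$ in its output is a polynomial map $Y_q(\mu_1,\dots,\mu_q)$.

Take $a_j,a_j'$ of any size, and apply (7) to $\sqrt\varepsilon\,a_j$ and $\sqrt\varepsilon\,a_j'$ for small $\varepsilon>0$. The average in (8) is analytic and even in $\sqrt\varepsilon$, hence analytic in $\varepsilon$. It follows that all $Y_q$ vanish whenever

$$1+\sum_r\mu_rX^r=\prod_j\Psi(a_ja_j'X).$$

Introduce new variables by $1+\sum\mu_rX^r=\exp\sum\kappa_rX^r$. The change between $(\mu_1,\dots,\mu_q)$ and $(\kappa_1,\dots,\kappa_q)$ is polynomial in both directions, and maps $E_1\times\dots\times E_q$ onto itself.

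Write $\log\Psi(X)=\sum_{r\ge1}\ell_rX^r$. No $\ell_r$ is zero. Indeed, put $\Psi'/\Psi=\sum(-1)^rf_rX^r$. The equation $X\Psi''+\Psi'=\Psi$ gives $f_0=1$ and $(r+1)f_r=\sum_{i+j=r-1}f_if_j$ for $r\geq1$, so all $f_r$ are positive.

As a polynomial in $\kappa$, the map $Y_q$ vanishes on every finite sum of vectors

$$(\ell_1x,\ \ell_2x^2,\ \dots,\ \ell_qx^q),\qquad x=aa',\quad a\in\mathcal U,\ a'\in\bar{\mathcal U}.$$

A polynomial that vanishes at all positive integer points is zero, so $Y_q$ vanishes on the complex span of these vectors. By scaling $x$, we see that the span contains each $(0,\dots,x^r,\dots,0)$. By polarization in $a$ and in $a'$, the powers $x^r$ span $E_r$. Hence $Y_q$ vanishes on $E_1\times\dots\times E_q$.

Finally, take small $\mu_r\in E_r$ for $r\le J$, and $\mu_r=0$ for $r>J$. The function $Y(u,\varepsilon\mu_1,\dots,\varepsilon^J\mu_J)$ is analytic for $|\varepsilon|\le1$ and has zero Taylor series. So it vanishes at $\varepsilon=1$. Continuity extends this to the closures of the $E_r$. ∎

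We next find useful elements of $E_r$. A *character* is a homomorphism from $\mathbb Q$ to the unit circle, not necessarily continuous.

**Lemma 3.4** After relabeling the units, there exist a set $P$ of units containing $1$, an integer $r_0$, numbers $c_k>0$, and characters $\chi_k$ $(k\in P)$ with the following property. For all $r\ge r_0$ and $\nu\in\mathbb Q$, the space $E_r$ contains the vector with coordinates

$$c_k^r\chi_k(\nu)e_\nu\quad(k\in P),\qquad 0\quad(k\notin P).$$

Moreover $c_1=1$ and $\chi_1=1$, and units of $P$ in the same group have the same $c_k$ and $\chi_k$.

*Proof.* A *monomial* of degree $r\geq 1$ and frequency $\nu$ is a vector

$$\pi=\prod_{l=1}^r\gamma(\nu_l)\overline{\gamma(\nu_l')}\in\mathbb C^N,\qquad\sum_l(\nu_l-\nu_l')=\nu .$$

For such a vector, $\pi e_\nu\in E_r$.

The sets $A_k=\{\nu:\gamma_k(\nu)\ne0\}$ cover $\mathbb Q$. Like every abelian group, $\mathbb Q$ has a translation-invariant, finitely additive probability measure defined on all subsets. Relabel so that $A_1$ has measure at least $1/N$. For any $\nu$, two of the $N+1$ sets $A_1+j\nu/N!$, $0\le j\le N$, must meet. Hence $j\nu/N!\in A_1-A_1$ for some $1\le j\le N$. Raising the corresponding monomial of degree one to the power $N!/j$, we see that *every $\nu\in\mathbb Q$ is the frequency of a monomial of degree at most $N!$ with $\pi_1\ne0$.*

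Pick $\nu^*\in A_1$, and put $c_k=|\gamma_k(\nu^*)|^2/|\gamma_1(\nu^*)|^2$ for all $k$. The vector $c$ is a multiple of a monomial of degree one and frequency zero. Let $P$ be the set of those $k$ for which $c_k>0$ and

$$\pi_k=c_k^r\pi_1\quad\text{for every monomial $\pi$ of frequency zero, where $r$ is its degree.} \tag{9}$$

For each $k\notin P$, some combination of zero-frequency monomials of a single degree vanishes at $k$ but not at $1$. If $c_k=0$, take $c$. Otherwise take $c_k^r\pi-\pi_kc^r$, where $\pi$ violates (9). Multiply $c$ by all these vectors, and normalize the first coordinate to one. This gives a constant vector $\eta$ in some $E_{r_1}$ which vanishes off $P$. By (9), $\eta_k=c_k^{r_1}$ on $P$.

If $\pi$ and $\pi'$ have the same frequency and degrees $r$ and $r'$, then (9) applies to $\pi\overline{\pi'}$. It gives

$$\pi_k\overline{\pi'_k}=c_k^{r+r'}\pi_1\overline{\pi_1'}\qquad(k\in P).$$

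Hence, for monomials with $\pi_1\ne0$, the ratio $\pi_k/(c_k^r\pi_1)$ has modulus one and depends only on the frequency $\nu$. Call it $\chi_k(\nu)$. It is defined on all of $\mathbb Q$, and multiplying monomials shows that it is a character.

The required vectors are $\eta\,c^j\pi e_\nu/\pi_1$ for suitable $j\geq0$, and we may take $r_0=r_1+N!$. The last assertion holds because units in one group have the same $\gamma_k$. ∎

### 3.3 Cutting a Unit

A character acts on $\mathcal W_0$ by $\chi e_\nu=\chi(\nu)e_\nu$. This action is an isometric algebra automorphism, so it commutes with substitution into power series. It also commutes with time shifts. For small $v\in\mathcal W_0^N$, define a matrix over $\mathcal W_0$, with infinitely many columns, by

$$\Phi(v)=\Big(c_k^r\,\varphi_k^{(2r)}\big(\chi_k^{-1}v_k\big)\Big)_{k\in P,\ r\ge r_0}.$$

**Lemma 3.5** There is a $|P|\times|P|$ minor $\Delta$ of $\Phi$, and there are arbitrarily small inputs $u_0\in\mathcal W_0^m$, such that $\Delta(v(u_0))$ is invertible in $\mathcal W_0$.

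*Proof.* For $k\in P$, put $\lambda_k=\sqrt{c_k}$, and let $\alpha_k(u)$ be the value of $\lambda_k^{-1}\chi_k^{-1}v_k(u)$ at time zero. This is an analytic function of $u\in\mathcal W_0^m$, and $\alpha_k(0)=0$. It is not identically zero, since otherwise shifting the input in time would give $v_k\equiv0$.

We claim that $\alpha_k\not\equiv\pm\alpha_j$ when $k$ and $j$ lie in different groups. Otherwise, shifting the input shows that $v_k=\lambda\chi v_j$ for all small inputs in $\mathcal W_0^m$, where $\lambda=\pm\lambda_k/\lambda_j$ and $\chi=\chi_k/\chi_j$. Corresponding Volterra kernels then satisfy

$$K_k(\nu_1,\dots,\nu_d)=\lambda\,\chi(\nu_1+\dots+\nu_d)\,K_j(\nu_1,\dots,\nu_d) \tag{10}$$

at rational points. Some kernel $K_j$ is nonzero on an open set, so $\chi$ agrees with a continuous function on the rationals of some interval. Being a homomorphism, $\chi$ is then uniformly continuous, and so $\chi(\nu)=e^{-\mathrm i\nu\tau}$ for a real $\tau$. By continuity, (10) now holds at all real points. Thus $v_k(t)\equiv\lambda v_j(t-\tau)$, contrary to $(*)$.

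Choose a complex line $u=\theta u^*$ on which none of these finitely many nonzero functions $\alpha_k$ and $\alpha_k\pm\alpha_j$ vanishes identically. Suppose that all $|P|\times|P|$ minors of $\Phi(v(u))$ vanish at time zero along this line. The rows are then dependent over the field of meromorphic germs in $\theta$. So there are holomorphic germs $p_k$, not all zero, with

$$\sum_{k\in P}p_k(\theta)\,\lambda_k^{2r}\varphi_k^{(2r)}\big(\lambda_k\alpha_k(\theta)\big)=0\qquad(r\ge r_0).$$

Let $f_k$ be the derivative of order $2r_0$ of $x\mapsto\varphi_k(\lambda_kx)$, and put $\check f_k(x)=f_k(-x)$. By Taylor's formula, these identities say that

$$\sum_{k\in P}p_k(\theta)\Big[f_k\big(x+\alpha_k(\theta)\big)+\check f_k\big(x-\alpha_k(\theta)\big)\Big]=0 .$$

Two of the offsets $\pm\alpha_k$ coincide only if they have the same sign and come from the same group. Within a group $\lambda_k$ is constant, so by $(*)$ the $f_k$ are independent modulo $\mathcal E$, and so are the $\check f_k$. Lemma 3.2 gives $p_k=0$ for all $k$, a contradiction.

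Hence some minor $\Delta(v(u))$ is not identically zero. By density, it is not identically zero on some family (4) with rational frequencies. On that family,

$$\Delta(v(u))=\sum_{\beta\in\mathbb N^d}\delta_\beta\,z^\beta\,e_{\beta_1\nu_1+\dots+\beta_d\nu_d},$$

where $\sum\delta_\beta z^\beta$ is a nonzero convergent power series. Put $z_l=\varepsilon^{s_l}$, with $s_1,\dots,s_d$ positive and rationally independent. For all small $\varepsilon>0$, the nonzero term of least order in $\varepsilon$ is larger in norm than the sum of all the others. That term is a multiple of some $e_\nu$, so the Neumann series inverts $\Delta(v(u))$. ∎

*Proof of Lemma 3.1.* Cut unit 1. For small $(u,w_1)\in\mathcal W_0^{m+1}$, let $V$ be the vector of potentials of the cut system, with $V_1$ defined by the first row of $v=Bu+Gw$. Put $g=w_1-\varphi_1(V_1)$.

Let $J$ be the largest index of a column of $\Delta$. Take $u_0$ from Lemma 3.5, so small that Lemma 3.3 and the uniqueness of small solutions for (6) apply near it. At the point $(u_0,\varphi_1(v_1(u_0)))$ we have $V=v(u_0)$ and $g=0$. Near that point, $\Delta(V)$ remains invertible. By Cramer's rule there are $h_r\in\mathcal W_0$, indexed by the columns of $\Delta$ and tending to zero with $g$, such that

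$$\sum_rh_r\,c_k^r\,\varphi_k^{(2r)}(\chi_k^{-1}V_k)=\begin{cases}g,&k=1,\\0,&k\in P\setminus\{1\}.\end{cases}$$

Put $\mu_{r,k}=c_k^r\chi_kh_r$ for these $r$ and for $k\in P$, and let all other $\mu_{r,k}$ be zero. By Lemma 3.4, $\mu_r$ lies in the closure of $E_r$. Apply $\chi_k$ to the $k$th equation, recalling that $\chi_1=1$. We find that $\sum_r\mu_{r,k}\varphi_k^{(2r)}(V_k)$ equals $g$ for $k=1$, and equals zero for every other $k$.

Thus the signals of the cut system solve the modified system (6). By Lemma 3.3, the output is zero. So the output of the cut system vanishes on a nonempty open subset of a ball about the origin in $\mathcal W_0^{m+1}$. By analyticity it vanishes on the whole ball, and by continuity of the Volterra kernels it vanishes identically. ∎

## 4 Nets with a Known Activation

When the activation is known, the loop transformation can be undone and the gains reduce to signs. Consider stable systems (1) in which every $\sigma_j$ is the same odd function $\sigma$, analytic on $\mathbb R$. Irreducibility is defined as before, using paths of nonzero entries of $G$ and $C$.

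Recall from [2] that $\sigma$ has **IP** if the constant $1$ and any finitely many functions $\sigma(b_ix+\beta_i)$ are linearly independent, whenever the $b_i$ are nonzero and the pairs $(b_i,\beta_i)$ are distinct up to sign.

**Theorem 3** *Let $\sigma$ be odd and real-analytic. Assume that it has* **IP***, or that it is nonconstant, bounded, and monotone. Two stable irreducible systems (1) with activation $\sigma$ have the same behavior if and only if*

$$\hat B=SB,\qquad\hat G=SGS^{-1},\qquad\hat C=CS^{-1},\qquad\hat D=D,$$

*where $S$ is a permutation matrix times a diagonal matrix of time shifts with signs $\pm1$.*

*Proof.* Sufficiency is clear. For the converse, put $\kappa=\sigma'(0)$ and $\varphi(x)=\sigma(x)-\kappa x$, and let $\mathcal V$ be the span of the dilates of $\varphi$. Under either hypothesis, $\varphi\neq0$.

If $\sigma$ is bounded and monotone, $\mathcal V$ is admissible by Section 2.2. Suppose that $\sigma$ has **IP** and $\mathcal V$ is not admissible. Then some nontrivial sum $\sum c_k\sigma(b_kx)$, with distinct $b_k>0$, is an exponential polynomial. Its translates span a finite-dimensional space, and a dependence among them contradicts **IP**. So $\mathcal V$ is admissible in both cases.

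Since $I+\kappa RG=R$, the net (2) has the filters $RB$, $RG$, $CR$, and $D+\kappa CRB$. Property 3 fails exactly when some nonempty set of neurons has no link to its complement or to the output. Inversion preserves block triangular form, so this happens for $(RG,CR)$ exactly when it happens for $(G,C)$. Both transformed nets are therefore irreducible, and by Theorem 2 they are similar.

Each neuron $j$ has a nonzero outgoing link. Hence $\varphi(\lambda_jx)$ is a multiple of $\varphi(x)$, where $\lambda_j$ is the gain of $S_j$. As $\varphi$ is not a monomial, $\lambda_j=\pm1$. As $\varphi$ is odd, $\vec\varphi$ commutes with $S$. It follows that $\hat R\hat G=SRGS^{-1}$, and so $\hat R=SRS^{-1}$. The other similarity relations are

$$\hat R\hat B=SRB,\qquad \hat C\hat R=CRS^{-1},\qquad \hat D+\kappa\hat C\hat R\hat B=D+\kappa CRB,$$

and the four identities follow. ∎

As an illustration, take a Hopfield net with transmission delays,

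$$\dot x_i(t)=-d_ix_i(t)+\sigma\Big(\sum_ja_{ij}x_j(t-\tau_{ij})+b_iu(t)\Big),\qquad y=\sum_jc_jx_j,$$

where $d_i>0$ and $\tau_{ij}\ge0$. Here $\tilde G_{ij}(s)=a_{ij}e^{-\tau_{ij}s}/(s+d_j)$. Among stable irreducible nets of this kind, with $\sigma$ as in Theorem 3, the behavior determines the number of neurons, the decay rates, and the weights, up to relabeling and sign flips. The delays on existing connections are determined up to changes $\tau_{ij}\mapsto\tau_{ij}+t_i-t_j$, where $t_i=0$ whenever $b_i\neq0$ or $c_i\ne0$. In particular, the total delay around every hidden cycle is determined.

We do not know whether the stability assumption can be removed for general kernels, or exactly which non-admissible spaces have **DIP**.

## References

[1] Albertini, F., and E.D. Sontag, "For neural networks, function determines form," *Neural Networks* **6**(1993): 975-990.

[2] Albertini, F., E.D. Sontag, and V. Maillot, "Uniqueness of weights for neural networks," in *Artificial Neural Networks for Speech and Vision* (R.J. Mammone, ed.), Chapman and Hall, London, 1993, pp. 113-125.

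[3] Anantharaman, R., R. Vizuete, J.M. Hendrickx, and A. Mauroy, "Identification of nonlinear acyclic networks in continuous time from nonzero initial conditions and full excitations," arXiv:2603.03943, 2026.

[4] Back, A.D., and A.C. Tsoi, "FIR and IIR synapses, a new neural network architecture for time series modeling," *Neural Computation* **3**(1991): 375-385.

[5] Boyd, S., and L.O. Chua, "Uniqueness of a basic nonlinear structure," *IEEE Trans. Circuits and Systems* **CAS-30**(1983): 648-651.

[6] Boyd, S., and L.O. Chua, "Uniqueness of circuits and systems containing one nonlinearity," *IEEE Trans. Automatic Control* **AC-30**(1985): 674-681.

[7] Diaconis, P., and M. Shahshahani, "On nonlinear functions of linear combinations," *SIAM J. Sci. Stat. Comput.* **5**(1984): 175-191.

[8] Fefferman, C., "Reconstructing a neural net from its output," *Rev. Mat. Iberoamericana* **10**(1994): 507-555.

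[9] Forgione, M., and D. Piga, "dynoNet: a neural network architecture for learning dynamical systems," arXiv:2006.02250, 2020.

[10] Gripenberg, G., S.-O. Londen, and O. Staffans, *Volterra Integral and Functional Equations*, Cambridge University Press, 1990.

[11] Smith, W.W., and W.J. Rugh, "On the structure of a class of nonlinear systems," *IEEE Trans. Automatic Control* **AC-19**(1974): 701-706.

[12] Sussmann, H.J., "Uniqueness of the weights for minimal feedforward nets with a given input-output map," *Neural Networks* **5**(1992): 589-593.

[13] Vanelli, M., and J.M. Hendrickx, "Local identifiability of networks with nonlinear node dynamics," arXiv:2412.08472, 2024.

[14] Vizuete, R., and J.M. Hendrickx, "Nonlinear network identifiability with full excitations," arXiv:2405.07636, 2024.

[15] Vizuete, R., and J.M. Hendrickx, "Nonlinear identifiability of directed acyclic graphs with partial excitation and measurement," arXiv:2409.03559, 2024.

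[16] Vlačić, V., and H. Bölcskei, "Affine symmetries and neural network identifiability," *Advances in Mathematics* **376**(2021): 107485.

[17] Zames, G., and N.A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Automatic Control* **AC-21**(1976): 660-667.
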